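# Width, Depth and Sample Complexity in Regression with Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes have been observed to predict worse as their hidden layers become wider. The existing explanation rests on the infinite-width limit and on the tails of the prior, and does not say what the posterior learns at a given width. We answer this question for the squared-exponential deep Gaussian process, when the target is a polynomial of degree $k$ in a few unknown directions of a $d$-dimensional Gaussian input. With $L$ hidden layers of width $N$, and the output amplitude tuned by marginal likelihood, the exact posterior has sample complexity of order
$$\max\big\{d,\ \min\{(dN^L)^{k/(Lk+1)},\ d^k\}\big\}.$$
The upper and lower bounds match without logarithmic factors, and extend to unequal widths. For general link functions at high temperature, the error and the Bayes free energy follow a staircase that rises with width and falls with depth. We also identify the predictive distribution above the threshold when nothing is tuned.

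## 1 Introduction

A *deep Gaussian process* (deep GP) is a composition of vector-valued Gaussian processes (Damianou & Lawrence, 2013). Its hidden layers allow the kernel to adapt to data. This matters most in high dimensions, where a fixed rotation-invariant kernel needs order $d^k$ samples to learn a polynomial of degree $k$, even one that depends on a single direction (Ghorbani et al., 2021).

It is less clear how wide the hidden layers should be. Pleiss & Cunningham (2021) proved that a deep GP collapses to a shallow GP as its width tends to infinity, and showed that width and depth have opposite effects on the tails of the prior. In their experiments, very narrow models predicted best and performance declined with width. To our knowledge, the corresponding questions about the posterior in high dimensions have remained open. Does finite width provably harm learning? At what width does the harm begin, and how much of it can depth undo?

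We show that for targets depending on a fixed number of directions, the answers are governed by one quantity. For $n$ samples and hidden widths $N_1,\dots,N_L$, define the *effective dimension*
$$D(n)=\frac{d}{\prod_{l=1}^L(1+n/N_l)}.\tag{1}$$
Our main results are as follows.

- ***Sharp threshold:*** *the tuned posterior learns a target of degree $k$ if $n\gg d$ and $n\gg D(n)^k$. It fails if $n=O(d)$ or $n\ll D(n)^k$ (Theorems 1 and 2).*
- ***Monotonicity:*** *at high temperature, the posterior recovers exactly the degrees permitted by this threshold. Its limiting error and free energy are nondecreasing in every width and nonincreasing in depth (Theorem 3).*
- ***Fixed hyperparameters:*** *without tuning, the predictive distribution becomes centered at the target at the same threshold $n\asymp D(n)^k$, outside a sparse set of sample sizes and as long as $D(n)\to\infty$ (Theorem 4).*

| Common width $N$ | Sample complexity |
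|---|---|
| $N\le d^{1-(k-1)/(Lk)}$ | $d$ |
| $d^{1-(k-1)/(Lk)}\le N\le d^k$ | $(dN^L)^{k/(Lk+1)}$ |
| $N\ge d^k$ | $d^k$, as for a shallow GP |

*Table 1: Samples needed for a target of degree $k$. The width is at least the number of relevant directions.*

For example, with one hidden layer, a cubic target requires order $d$ samples at width $d^{1/3}$, order $d^{3/2}$ at width $d$, and order $d^3$ at width $d^3$. Three hidden layers of width $d$ require order $d^{6/5}$.

## 2 Background

### 2.1 Deep Gaussian Processes

Fix $\theta>0$ and let $\kappa(u,v)=\exp(-\theta|u-v|^2/2)$. Set $N_0=d$ and $N_{L+1}=1$. Let $g_l:\mathbb R^{N_{l-1}}\to\mathbb R^{N_l}$, for $1\le l\le L+1$, have mutually independent $\mathcal{GP}(0,\kappa)$ coordinates. The **deep GP prior** $\Pi_s$ with amplitude $s\in(0,1]$ is the law of $f$, where
$$h_0(x)=\frac{x}{\sqrt d},\qquad h_l(x)=\frac{g_l(h_{l-1}(x))}{\sqrt{N_l}},\qquad f(x)=s\,g_{L+1}(h_L(x)).$$
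This is the scaling with a nondegenerate infinite-width limit. We write $\Pi$ for the law of the hidden layers, which does not involve $s$.

### 2.2 Marginal Likelihood

Given data $\mathcal D=(x_i,y_i)_{i=1}^n$ with label vector $Y$, and a temperature (assumed noise variance) $\gamma>0$, put
$$W(f)=\exp\Big(-\frac1{2\gamma}\sum_{i=1}^n(y_i-f(x_i))^2\Big).$$
The posterior $\Pi_s(\cdot\mid\mathcal D)$ has density proportional to $W$ with respect to $\Pi_s$. The **Bayes free energy**, or negative log marginal likelihood, is
$$\mathcal F_n(s)=\frac n2\log(2\pi\gamma)+\frac n{2\gamma}\mathcal E_n(s),\qquad \mathcal E_n(s)=-\frac{2\gamma}n\log\int W\,d\Pi_s .$$
The normalized version $\mathcal E_n$ has the units of a squared error. The **empirical Bayes amplitude** $\hat s$ minimizes $\mathcal F_n$ over the grid $\{1/n,2/n,\dots,1\}$.

### 2.3 Multi-Index Regression

The data are iid, with
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f_*(x_i)+\xi_i,\qquad f_*(x)=F(U^\top x).$$
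Here $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent noise, $U\in\mathbb R^{d\times r}$ has orthonormal columns, and the link $F$ is square integrable. The model is given neither $U$ nor $F$.

We write $z=U^\top x$, and $x_\perp$ for the remaining coordinates. The norm $\|\cdot\|$ is the Gaussian $L^2$ norm, and $F_k$ is the projection of $F$ onto polynomials of degree at most $k$. Let $P_k$ be the orthogonal projection onto functions of $x$ that are polynomials of degree at most $k$ in $z$ for each fixed $x_\perp$. Consistency is measured by
$$\Delta(f,g)=\mathbb E_x\min\{(f(x)-g(x))^2,1\},$$
which is equivalent to the squared Hellinger distance between the corresponding data distributions. Note that $\sqrt\Delta$ is a metric.

## 3 Related Work

**Theory of Deep GPs.** The closest work is that of Pleiss & Cunningham (2021), described above. Aitchison (2020) also argues that large width removes useful flexibility. Duvenaud et al. (2014) observed that the Jacobian of a deep GP is a product of Gaussian matrices, and our Lemma 1 builds on this observation. Finocchio & Schmidt-Hieber (2023) and Castillo & Randrianarisoa (2025) prove contraction rates for deep GPs with additional priors on the composition structure or on coordinatewise lengthscales. The latter allow growing dimension when few coordinates are relevant. These are upper bounds for priors designed to be adaptive, and they do not determine the price of width.

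**Kernels in High Dimensions.** In high dimensions, the high-degree part of a kernel acts like a multiple of the identity (El Karoui, 2010; Ghorbani et al., 2021). The exceptions are the sample sizes $n\asymp d^j$, where multiple descent occurs (Misiakiewicz, 2022). Hodgkinson et al. (2023) use this approximation to evaluate the trace and log-determinant terms in the free energy of a shallow GP. The proof of Theorem 4 makes such a calculation for a learned kernel.

**Bayesian Networks of Finite Width.** Exact results are available for linear networks (Li & Sompolinsky, 2021; Hanin & Zlokapa, 2023), and for teachers drawn from the prior when all sizes are proportional (Camilli et al., 2025). Other treatments of nonlinear networks use an ansatz (Pacelli et al., 2023; Baglioni et al., 2026) or a perturbative expansion (Hanin & Jiang, 2026). Rubin et al. (2025) bound sample complexity from below by the prior cost of aligning with the target, and estimate this cost by heuristic scaling arguments. Our lower bound uses the same principle, which is also classical in Bayesian nonparametrics (Barron et al., 1999). Our upper bound follows the prior-mass approach of Schwartz (1965), using Cameron–Martin shifts as in van der Vaart & van Zanten (2008).

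## 4 Sharp Threshold in Sample Size

We begin with a barrier that holds for every dataset. All proofs are in the appendices.

**Theorem 1 (Polynomial Barrier).** *Let $\mathcal D$ be any dataset of size $n$, and let $\nu=2+(n+|Y|^2)/(2\gamma)$. For all widths, all $s\in(0,1]$, all $U$ and all $k\ge0$,*
$$\int\|f-P_kf\|^2\,\Pi_s(df\mid\mathcal D)\le \frac{C\nu}{D(\nu)^{k+1}},$$
*where $C$ depends only on $L,\theta,r,k$. Consequently, the posterior mean $\bar f$ satisfies*
$$\|\bar f-f_*\|\ge\|F-F_k\|-\big(C\nu/D(\nu)^{k+1}\big)^{1/2}.$$

The remaining results are asymptotic. We abbreviate $D=D(n)$, and write $a\ll b$ for $a/b\to0$. Limits of random quantities are in probability.

**Assumption.** *The quantities $L,\theta,r,F,\sigma,\gamma$ are fixed, with $\gamma\ge\sigma^2>0$. Both $n$ and $d$ tend to infinity. The widths are arbitrary sequences with $N_l\ge r$.*

In particular, the likelihood may be correctly specified, and each width may be bounded or may grow at any rate.

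**Theorem 2 (Sample Complexity).** *In (a) and (b), let $F$ be a polynomial of degree exactly $k\ge1$.*

*(a) If $n\gg d$ and $n\gg D^k$, then $\mathcal E_n(\hat s)\to\sigma^2$, and for every $\epsilon>0$,*
$$\Pi_{\hat s}\big(\Delta(f,f_*)>\epsilon\mid\mathcal D\big)\to0 .$$

*(b) If $n=O(d)$, or if $n\ll D^k$, then there is $c>0$ such that $\mathbb P(\mathcal E_n(\hat s)\ge\sigma^2+c)\to1$ and*
$$\Pi_{\hat s}\big(\Delta(f,f_*)>c\mid\mathcal D\big)\to1 .$$

*(c) If $n\gg d$ and $n\gg D^k$ for every $k$, then the conclusions of (a) hold for every square-integrable $F$.*

Let $n_0$ solve $n_0=D(n_0)^k$, and let $n_*=\max\{d,n_0\}$. Since $D(\cdot)$ is nonincreasing, Theorem 2 says that learning succeeds for $n\gg n_*$ and fails for $n\ll n_*$. For equal widths, $n_0(1+n_0/N)^{Lk}=d^k$, so
$$n_0\asymp\min\{(dN^L)^{k/(Lk+1)},\,d^k\}.$$
This gives Table 1. The marginal likelihood also detects the threshold: a model satisfying (a) is preferred to one satisfying (b) by a Bayes factor exponential in $n$.

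**Interpretation.** The likelihood can pay for events of prior probability $e^{-O(n)}$. With this budget, a layer of width $N_l$ can stretch a few directions by a squared factor of order $1+n/N_l$. A relevant direction starts with variance $1/d$ in $h_0$, and so can reach variance of order $1/D$ in $h_L$. The last layer then sees it as a shallow GP would see one direction among $D$.

## 5 Monotonicity in Width and Depth

When only part of the target is learnable, the remainder acts as non-Gaussian noise, and the likelihood is effectively misspecified. A warm posterior removes this effect and attains the barrier of Theorem 1.

**Theorem 3 (Staircase).** *Let $F$ be square integrable, and suppose that $n\gg d$ and $D^k\ll n\ll D^{k+1}$ for some $k\ge1$. For each $\epsilon>0$, there is $\gamma_0=\gamma_0(\epsilon,F,\sigma,k)$ such that for every fixed $\gamma\ge\gamma_0$:*

*(a) with probability tending to one, $\big|\mathcal E_n(\hat s)-\sigma^2-\|F-F_k\|^2\big|\le\epsilon$;*

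*(b) $\Pi_{\hat s}\big(\Delta(f,F_k(U^\top\cdot))>\epsilon\mid\mathcal D\big)\to0$.*

By (1), widening a layer increases $D$ and inserting a layer decreases it. Hence, among architectures covered by Theorem 3, the limiting error $\|F-F_k\|^2$ and the limiting free energy are **nondecreasing in each width and nonincreasing in depth**. They change strictly whenever $k$ crosses a degree present in $F$.

## 6 Self-Induced Noise at Fixed Amplitude

At a fixed amplitude, a posterior draw can retain fine-scale prior variation that $n$ samples cannot remove. The natural question is then whether the predictive distribution is centered at the target.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the random kernel $\kappa(h_L(x),h_L(x'))$ under the input distribution. They sum to one. Define
$$\tau_j^2=\sum_{i>j}\lambda_i,\qquad b(t)=\mathbb E_\Pi\,\tau^2_{\lceil t\rceil}.$$
We call the sample size *noncritical* if $b(\epsilon n)-b(n)\to0$ for each fixed $\epsilon\in(0,1)$. Let $\pi_x$ be the posterior law of $f(x)$, and let $\rho$ be the bounded Lipschitz metric.

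**Theorem 4 (Untuned Posterior).** *Fix $s\in(0,1]$, and let $F$ be a polynomial of degree exactly $k\ge1$.*

*(a) Suppose that $n\gg d$, $n\gg D^k$, $D\to\infty$, and $n$ is noncritical. With $\beta=s^2b(n)$,*
$$\mathbb E_x\,\rho\big(\pi_x,\mathcal N(f_*(x),\beta)\big)\to0,\tag{2}$$
$$\frac{\mathcal F_n(s)}n-\frac12\log\big(2\pi(\gamma+\beta)\big)-\frac{\sigma^2}{2(\gamma+\beta)}\to0 .\tag{3}$$

*(b) If $n\ll D^k$, then (2) fails for every sequence $\beta\in[0,1]$.*

**Discussion of assumptions.** Most sample sizes are noncritical. For given $d$ and widths, $b$ is nonincreasing with values in $[0,1]$, so
$$\int_{\mathbb R}[b(\epsilon e^t)-b(e^t)]\,dt\le\log(1/\epsilon).$$
The condition therefore holds outside a vanishing fraction of any interval of $\log n$ whose length diverges. It plays the role of excluding $n\asymp d^j$ for a shallow GP. For equal widths, the other conditions of (a) read $n_*\ll n\ll Nd^{1/L}$. This window is nonempty throughout the last two rows of Table 1.

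## 7 Conclusion

For multi-index targets and $n\gg d$, a deep GP learns the degrees that a shallow GP would learn in dimension $d/\prod_l(1+n/N_l)$. In this setting, the decline with width reported by Pleiss & Cunningham (2021) is a property of the exact posterior. The formula has three consequences:

- A layer **wider than the sample size** does not change the order of the threshold.
- Narrow deep GPs learn **every fixed link function** once $n\gg d$, without any sparsity prior.
- **Depth compensates for width only partly**: for $d\le N\le d^k$, the sample complexity remains at least of order $N$ at every fixed depth.

Our results are statistical and do not address the cost of posterior sampling. We have not determined the constants at the threshold, the error for partially learnable targets at low temperature, or the untuned posterior when $D$ is bounded.

## A Tails of the Prior

Constants $c,C$ never depend on $n$, $d$ or the widths. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on the relevant Euclidean space, and let $\Phi(u)=\kappa(u,\cdot)$. Translations and orthogonal maps act unitarily on $\mathcal H$. Since $\kappa$ has spectral measure $\mathcal N(0,\theta I)$,
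$$\|\nabla^j\Phi(u)[v_1,\dots,v_j]\|_{\mathcal H}^2=\mathbb E_{\omega\sim\mathcal N(0,\theta I)}\prod_{i=1}^j(\omega\cdot v_i)^2\le(2j-1)!!\,\theta^j\prod_{i=1}^j|v_i|^2.\tag{4}$$
In particular, $\Phi$ is $\sqrt\theta$-Lipschitz. The sample paths of each $g_l$ are smooth. Put $J_l=\mathbb E_x\|\nabla h_l(x)\|_{\rm op}^2$.

**Lemma 1 (Derivatives).** *Under the prior, for $p\ge2$:*

*(a) for every $j\ge1$, point $x$ and unit vector $w$, $\|\partial_w^jf(x)\|_p\le C_j\sqrt p\,D(p)^{-j/2}$;*

*(b) if $p\ge d$, then $\|J_l\|_p\le Cd^{-1}\prod_{i\le l}(1+p/N_i)$.*

*Proof.* (a) Let $B_l=\max_{1\le i\le j}|\partial_w^ih_l(x)|^{1/i}$, so that $B_0=d^{-1/2}$. By (4) and Faà di Bruno's formula,
$$\|\partial^i_w(\Phi\circ h_{l-1})(x)\|_{\mathcal H}\le CB_{l-1}^i,\qquad i\le j.$$
Given the lower layers, $\partial_w^ih_l(x)$ therefore has iid centered Gaussian coordinates of variance at most $CB_{l-1}^{2i}/N_l$. The length of a standard Gaussian vector in $\mathbb R^N$ has $L^q$ norm at most $C\sqrt{N+q}$. Using $t^{1/i}\le1+t$, we obtain
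$$\|B_l\|_q\le C(1+q/N_l)^{1/2}\|B_{l-1}\|_q .$$
Given the hidden layers, $\partial_w^jf(x)$ is centered Gaussian with standard deviation at most $CB_L^j$. Thus $\|\partial_w^jf(x)\|_p\le C\sqrt p\,\|B_L\|_{jp}^j$, and we take $q=jp$.

(b) We have $\nabla h_l(x)=N_l^{-1/2}\nabla g_l(h_{l-1}(x))\nabla h_{l-1}(x)$. Given the lower layers, $\nabla g_l(h_{l-1}(x))$ has iid $\mathcal N(0,\theta)$ entries. Restrict it to the range of $\nabla h_{l-1}(x)$, which has dimension at most $d$. The operator norm of the restriction is at most $C\sqrt{N_l+d+p}$ in $L^{2p}$. Multiply over layers and apply Minkowski's inequality in $x$. ∎

**Lemma 2 (Rotations).** *If $F$ is nonconstant and $d\ge2r$, then $\Pi_s(\Delta(f,f_*)\le\epsilon)\le(C\epsilon)^{(d-r)/2}$ for all $s$ and $\epsilon$.*

*Proof.* Let $O$ be a Haar orthogonal matrix. Invariance of the prior and the triangle inequality give
$$\Pi_s(\Delta(f,f_*)\le\epsilon)\le\sup_f\mathbb P_O\big(\Delta(f,f_*\circ O)\le\epsilon\big)\le\mathbb P_O\big(\Delta(f_*\circ O,f_*)\le4\epsilon\big).$$
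On the last event, $\|\arctan(f_*\circ O)-\arctan f_*\|\le2\pi\sqrt\epsilon$.

The function $\arctan f_*$ has a nonzero Hermite coefficient tensor of some order $j\ge1$. Flatten it into a $d\times d^{j-1}$ matrix $A$. The range of $A$ lies in that of $U$, and its top singular value $c_0>0$ depends only on $F$. Let $w$ be a top left singular vector. The corresponding matrix for $f_*\circ O$ is $O^\top AO^{\otimes(j-1)}$, so
$$c_0\operatorname{dist}(O^\top w,\operatorname{range}U)\le\|O^\top AO^{\otimes(j-1)}-A\|_{\rm op}\le C\sqrt\epsilon .$$
The squared distance on the left is $\mathrm{Beta}(\frac{d-r}2,\frac r2)$. Its distribution function at $u$ is at most $(Cu)^{(d-r)/2}$. ∎

The next lemma is needed only for Theorem 4.

**Lemma 3 (Rigidity of the Spectrum).** *Let $n\ge d\ge2$. For each $K>0$, there is $C$ such that for every $j$,*
$$\Pi(J_L>C/D)\le e^{-Kn},\qquad \Pi\big(|\tau_j-\mathbb E\tau_j|>C/\sqrt D\big)\le e^{-Kn}.$$

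*Proof.* Apply Markov's inequality and Lemma 1(b) with $p=n$. For large $C$, outside an event of probability $e^{-Kn}/2$,
$$J_L\le C/D\quad\text{and}\quad nJ_{l-1}/N_l\le C/D\quad\text{for all }1\le l\le L.\tag{5}$$

The quantity $\tau_j$ is the infimum of $\|\operatorname{dist}(\Phi\circ h_L,E)\|$ over $j$-dimensional subspaces $E\subset\mathcal H$. It is therefore a translation-invariant Lipschitz function of $h_L\in L^2$. Let $\Theta_l(h)$ be the mean of $\tau_j$ when the layers above $l$ are applied to $h$. Each layer is stationary, and multiplies mean squared distances by at most $\theta$. Hence $\Theta_l(h)$ is a $C$-Lipschitz function of $h-\mathbb E_xh$.

Given the lower layers, $h_l-\mathbb E_xh_l$ is a Gaussian element of $L^2$. By the Gaussian Poincaré inequality, its covariance operator has norm
$$N_l^{-1}\sup_{\|g\|_{\mathcal H}=1}\operatorname{Var}_xg(h_{l-1}(x))\le\theta J_{l-1}/N_l .$$
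By Gaussian concentration, $|\Theta_l(h_l)-\Theta_{l-1}(h_{l-1})|>t$ has conditional probability at most $2\exp(-ct^2N_l/J_{l-1})$. Take $t$ to be a large multiple of $D^{-1/2}$, use (5), and sum over $l$. ∎

## B Amplification of Relevant Directions

We use the Gibbs variational inequality: for any law $Q$ and any function $V$ bounded below,
$$-\log\mathbb E_P\,e^{-V}\le \mathrm{KL}(Q\|P)+\mathbb E_QV.\tag{6}$$
We also recall that shifting $\mathcal{GP}(0,\kappa)$ by $g\in\mathcal H$ costs relative entropy $\|g\|^2_{\mathcal H}/2$.

**Lemma 4 (Amplification).** *Suppose that $n\gg d$ and $n\gg D^k$, and let $p(z)=\sum_{|\alpha|\le k}c_\alpha z^\alpha$ be fixed. There are laws $Q=Q_n$ for the hidden layers, and functions $g_*\in\mathcal H$ depending on those layers, such that*
$$\mathrm{KL}(Q\|\Pi)=o(n),\qquad \sup\|g_*\|_{\mathcal H}^2=o(n),\qquad\mathbb E_Q\|g_*\circ h_L-p(U^\top\cdot)\|^2\to0 .$$

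*Proof.* Fix $\zeta\in(0,1/3)$ with $\eta:=\zeta^4<\theta$. In this proof, $O(t)$ denotes a random quantity whose $L^q$ norm, jointly over $Q$ and $x$, is at most $C_qt$ for every finite $q$. The constants $C_q$ do not depend on $\zeta$. By Hölder's inequality, such bounds may be multiplied.

*Step 1: readout functions.* Let $V\in\mathbb R^{N\times r}$ have orthonormal columns, and write $u^\perp=u-VV^\top u$. Define $\psi_\alpha(u)=(V^\top u)^\alpha\,w(u)$, where
$$w(u)=\begin{cases}\exp(-\eta|u|^2)&\text{if }N\le1/\eta,\\ \exp\big(-\eta|V^\top u|^2+\tfrac\theta2(1-|u^\perp|^2)\big)&\text{if }N>1/\eta.\end{cases}$$
In any fixed dimension, a polynomial times $e^{-\eta|u|^2}$ belongs to $\mathcal H$, by the Fourier description of $\mathcal H$ and $\eta<\theta$. Moreover, $\kappa$ factorizes over orthogonal subspaces, and $e^{-\theta|u^\perp|^2/2}$ has norm one in its factor. Thus $\|\psi_\alpha\|_{\mathcal H}\le C_\zeta$ for $|\alpha|\le k$, uniformly in $N$ and $V$.

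By reflection and permutation symmetry, the $r$ functions with $|\alpha|=1$ are orthogonal and have a common norm $A_N$, which does not depend on $V$. Evaluating one of them at $\eta^{-1/2}$ times the corresponding column of $V$ gives $A_N\ge1/(3\zeta^2)$.

*Step 2: induction hypothesis.* We construct $Q$ one layer at a time, together with matrices $V_l$ and deterministic numbers $\delta_l\le1/\zeta$, such that for large $n$,
$$V_l^\top h_l=\delta_l(z+O(\zeta)),\qquad|h_l^\perp|^2=(1+O(\zeta))\,\chi^2_{N_l-r}/N_l,\tag{7}$$
$$\delta_l^2\ge c_\zeta\min\Big\{1,\ d^{-1}\prod_{i\le l}(1+n/N_i)\Big\}.\tag{8}$$
Both hold for $l=0$ with $V_0=U$ and $\delta_0=d^{-1/2}$.

Under (7), the exponent in $w(h_l)$ is $O(\zeta)$. Indeed, $\eta\delta_l^2\le\zeta^2$, and $N_l^{-1/2}<\zeta^2$ in the second case. The exponent is also at most $\theta/2$. Hence $w(h_l)=1+O(\zeta)$, and the readouts built from $V_l$ satisfy
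$$\psi_\alpha(h_l)=\delta_l^{|\alpha|}(z^\alpha+O(\zeta)).\tag{9}$$

*Step 3: one layer.* Assume (7) and (8) at layer $l-1$, and write $N=N_l$. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be the degree-one readouts of that layer, normalized to be orthonormal. By (9),
$$\varphi(h_{l-1})=a(z+O(\zeta)),\qquad a:=\delta_{l-1}/A_{N_{l-1}}\le3\zeta .$$
Under the prior, given the lower layers, we can write $g_l=G\varphi+R$. Here $G\in\mathbb R^{N\times r}$ is standard Gaussian, and $R$ is an independent Gaussian process with $R(u)\sim\mathcal N(0,(1-|\varphi(u)|^2)I_N)$. Set
$$M=\min\{N+\zeta n,\ N/(a\zeta)^2\}\ge N,\qquad\delta_l=a\sqrt{M/N}.$$
Then $\delta_l^2=\min\{a^2(1+\zeta n/N),\zeta^{-2}\}$, which gives (8) and $\delta_l\le1/\zeta$. Since $a^2n\ge c_\zeta n/d\to\infty$, we also have $a\sqrt M\ge1/\zeta$ for large $n$.

Under $Q$, add $\sqrt{M-N}$ to the $r$ diagonal entries of $G$. This costs conditional relative entropy at most $r\zeta n/2$, and gives $G^\top G=MI_r+O(\sqrt M)$. Let $G=V_lS$ be the polar decomposition. Then $S=\sqrt M(I_r+O(M^{-1/2}))$, where $M^{-1/2}\le\zeta$. Since $R$ is independent of $G$,
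$$V_l^\top h_l=\frac{S\varphi(h_{l-1})+O(1)}{\sqrt N}=\delta_l\Big(z+O(\zeta)+O\Big(\frac1{a\sqrt M}\Big)\Big).$$
Also, $|h_l^\perp|^2=(1-|\varphi(h_{l-1})|^2)\chi^2_{N-r}/N$, and $|\varphi(h_{l-1})|^2=O(\zeta^2)$. This proves (7).

*Step 4: output.* Take $g_*=\sum_\alpha c_\alpha\delta_L^{-|\alpha|}\psi_\alpha$, using $V_L$. By (9), $g_*(h_L)=p(z)+O(\zeta)$. By (8), $\|g_*\|^2_{\mathcal H}\le C_\zeta\max\{1,D^k\}=o(n)$. By the chain rule, $\mathrm{KL}(Q\|\Pi)\le Lr\zeta n/2$. Now let $\zeta\to0$ sufficiently slowly. ∎

**Corollary 1.** *If $n\gg d$ and $n\gg D^k$, then $\mathcal E_n(\hat s)\le\sigma^2+\|F-F_k\|^2+o_{\mathbb P}(1)$.*

*Proof.* Fix $s_0\in(0,1)$ and let $s=\lceil s_0n\rceil/n$. Draw the hidden layers from the law $Q$ of Lemma 4 with $p=F_k$, and shift $g_{L+1}$ by $g_*/s$. The total relative entropy is $o(n)$, so (6) gives
$$\mathcal E_n(\hat s)\le\mathcal E_n(s)\le\frac1n\sum_i\mathbb E_Q\big(y_i-g_*(h_L(x_i))\big)^2+s^2+o(1).$$
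The law $Q$ does not depend on the data. By Lemma 4 and the law of large numbers, the average converges to $\sigma^2+\|F-F_k\|^2$. Finally, let $s_0\to0$. ∎

## C Proofs of Main Results

Under $\Pi_s$, each $f(x_i)$ is $\mathcal N(0,s^2)$. Jensen's inequality and $W\le1$ therefore give
$$\frac{d\Pi_s(\cdot\mid\mathcal D)}{d\Pi_s}\le\exp\Big(\frac{n+|Y|^2}{2\gamma}\Big)\qquad\text{for all }s\in(0,1].\tag{10}$$
With probability tending to one, the right side is at most $e^{\Lambda n}$, where $\Lambda=(2+\mathbb Ey^2)/(2\gamma)$. On this event, $\nu\asymp n$ and $D(\nu)\asymp D$.

**Proof of Theorem 1.** Let $\Psi^2=\mathbb E_x|\nabla_z^{k+1}f(x)|^2$. By Lemma 1(a) and polarization, all $z$-derivatives of $f$ are almost surely square integrable. Expanding in Hermite polynomials of $z$ then gives $\|f-P_kf\|\le\Psi$. The same lemma and Minkowski's inequality give $\|\Psi\|_\nu^2\le C\nu D(\nu)^{-(k+1)}$ under the prior. By (10),
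$$\int\Psi^2\,d\Pi_s(\cdot\mid\mathcal D)\le\Big(\int\Psi^\nu\,d\Pi_s(\cdot\mid\mathcal D)\Big)^{2/\nu}\le e^2\|\Psi\|_\nu^2 .$$
For the posterior mean, apply the projection $I-P_k$ to $\bar f-f_*$ and use Jensen's inequality. ∎

The next lemma replaces the usual entropy condition in consistency proofs. It uses the fact that any error in $f$ raises the residual variance above $\sigma^2$.

**Lemma 5.** *For fixed $f$, $\Gamma\ge\sigma^2$ and $0\le t\le\min\{1,4\Gamma\}$,*
$$\mathbb E\exp\Big(-\frac{(y-f(x))^2}{2\Gamma}+\frac{(1-t)\xi^2}{2\Gamma}\Big)\le\exp\Big(-\frac{t\sigma^2}{2\Gamma}+\frac{t^2}4-\frac{t\,\Delta(f,f_*)}{8\Gamma}\Big).$$

*Proof.* Put $u=f(x)-f_*(x)$ and $\varrho=\sigma^2/\Gamma\le1$. Integration over $\xi$ gives
$$(1+t\varrho)^{-1/2}\exp\Big(-\frac{u^2}{2\Gamma}\Big(1-\frac\varrho{1+t\varrho}\Big)\Big)\le e^{-t\varrho/2+t^2/4}\,e^{-tu^2/(4\Gamma)}.$$
The last factor is at most $1-t\min\{u^2,1\}/(8\Gamma)$. Average over $x$. ∎

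**Proof of Theorem 2.** Apply Lemma 5 with $\Gamma=\gamma$ to each observation, and integrate over $\{\Delta(f,f_*)>\epsilon\}$. Use Markov's inequality, a union bound over the $n$ amplitudes, and $\sum_i\xi_i^2=n\sigma^2+o_{\mathbb P}(n)$. This yields
$$\frac1n\log\int_{\Delta(f,f_*)>\epsilon}W\,d\Pi_{\hat s}\le-\frac{\sigma^2}{2\gamma}+\frac{t^2}4-\frac{t\epsilon}{8\gamma}+o_{\mathbb P}(1).\tag{11}$$
For a small fixed $t>0$, the sum of the two terms involving $t$ is strictly negative. Integrating over all $f$ with $t=0$ shows in the same way that $\mathcal E_n(\hat s)\ge\sigma^2-o_{\mathbb P}(1)$.

In case (a), Corollary 1 gives $\mathcal E_n(\hat s)\le\sigma^2+o_{\mathbb P}(1)$. It gives the same in case (c), on letting $k\to\infty$. Comparison with (11) proves both parts.

For (b), we first show that the posterior mass of $\{\Delta(f,f_*)>c\}$ tends to one for some $c>0$. If $n=O(d)$, this follows from Lemma 2 and (10). Suppose instead that $n\ll D^k$. Polynomials of degree less than $k$ form a finite-dimensional space, which is closed under convergence in probability and does not contain $F$. Applying this for each $x_\perp$ shows that $\Delta(P_{k-1}f,f_*)\ge c_1>0$ for every $f$. Theorem 1 gives the claim with $c=c_1/4$.

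With probability tending to one, $\int W\,d\Pi_{\hat s}$ is therefore at most twice the integral in (11) with $\epsilon=c$. This gives the gap in $\mathcal E_n(\hat s)$, after decreasing $c$ if necessary. ∎

**Proof of Theorem 3.** Put $\epsilon'=\epsilon/8$, $\mathcal R_*=\sigma^2+\|F-F_k\|^2$, and $\mathcal R_T(f)=\mathbb E\min\{(y-f(x))^2,T\}$. We claim that for some $T$, every polynomial $p(z)$ of degree at most $k$ satisfies
$$\mathcal R_T(p)\ge\mathcal R_*+\min\{\|p-F_k\|^2,1\}-\epsilon'.\tag{12}$$
Otherwise, take violating polynomials $p_T$ with $T\to\infty$. If a subsequence converges to some $p$, Fatou's lemma gives $\liminf\mathcal R_T(p_T)\ge\mathcal R_*+\|p-F_k\|^2$ along it, a contradiction. If $\|p_T\|\to\infty$, a subsequence of $p_T/\|p_T\|$ converges to a nonzero polynomial. Then $|p_T|\to\infty$ almost everywhere along it, and $\mathcal R_T(p_T)\to\infty$, again a contradiction.

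By Theorem 1, there is a deterministic $o_n\to0$ such that the posterior mass of $\mathcal A_n=\{\|f-P_kf\|\le o_n\}$ tends to one. Apply (12) to $P_kf$ for each $x_\perp$ and average. For large $n$ and all $f\in\mathcal A_n$, we obtain
$$\mathcal R_T(f)\ge\mathcal R_*+\Delta(f,F_k(U^\top\cdot))-2\epsilon'.$$
Let $\gamma\ge T^2/(4\epsilon')$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, each $f\in\mathcal A_n$ satisfies
$$\mathbb EW(f)\le\exp\Big(-\frac n{2\gamma}\Big[\mathcal R_T(f)-\frac{T^2}{4\gamma}\Big]\Big)\le\exp\Big(-\frac n{2\gamma}\big[\mathcal R_*+\Delta(f,F_k(U^\top\cdot))-3\epsilon'\big]\Big).$$
Integrate over $\mathcal A_n$, and use Markov's inequality and the union bound over amplitudes. This gives $\mathcal E_n(\hat s)\ge\mathcal R_*-4\epsilon'$ with probability tending to one, and Corollary 1 completes (a).

Similarly, the integral of $W$ over the part of $\mathcal A_n$ where $\Delta(f,F_k(U^\top\cdot))>\epsilon$ is at most $\exp(-n(\mathcal R_*+4\epsilon')/(2\gamma))$ with probability tending to one. By Corollary 1, this part has vanishing posterior mass, which proves (b). ∎

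**Proof of Theorem 4(a).** Write $\Gamma=\gamma+\beta$, and let $\mathsf n(\cdot\,;\mu,v)$ denote the Gaussian density.

*Step 1: splitting the kernel.* Fix $\epsilon<1/4$ and put $j=\lceil\epsilon n\rceil$. By Lemma 3 and noncriticality, both $\tau_j^2$ and $\tau_{2j}^2$ equal $b(n)+o(1)$ outside an event of prior probability $2e^{-(\Lambda+2)n}$. In that case, $j\lambda_{2j+1}\le\tau_j^2-\tau_{2j}^2=o(1)$. Letting $\epsilon\to0$ slowly, we obtain integers $m=o(n)$ and events $\mathcal G$ for the hidden layers with $\Pi(\mathcal G^c)\le e^{-(\Lambda+1)n}$. Uniformly on $\mathcal G$,
$$J_L=o(1),\qquad n\lambda_{m+1}=o(1),\qquad s^2\tau_m^2=\beta+o(1).$$

The $\lambda_i$ are also the eigenvalues of $\mathbb E_x[\Phi(h_L)\otimes\Phi(h_L)]$. Let $\phi(x)$ be the projection of $s\Phi(h_L(x))$ orthogonal to the first $m$ eigenvectors. Given the hidden layers, $f=f^{\rm lo}+f^{\rm hi}$ is a sum of independent GPs, where $f^{\rm hi}$ has feature map $\phi$ and the kernel of $f^{\rm lo}$ has rank at most $m$. By the Poincaré inequality, $\operatorname{Var}_x\|\phi(x)\|_{\mathcal H}\le\theta J_L$. Hence $\mathbb E_x\big|\|\phi(x)\|_{\mathcal H}^2-\beta\big|=o(1)$ on $\mathcal G$.

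Fix hidden layers in $\mathcal G$, and fix $f^{\rm lo}$. Let $\mu_i$ and $v_i$ be the posterior mean and variance functions of $f^{\rm hi}$ given the first $i$ observations. Let $K_i^{\rm hi}$ be their Gram matrix, and put
$$\mathbf r_i=(y_j-f^{\rm lo}(x_j))_{j\le i},\qquad q_i=\mathbf r_i^\top(\gamma I+K_i^{\rm hi})^{-1}\mathbf r_i .$$
The sequence $q_i$ is nondecreasing.

The difference $\|\phi(x)\|_{\mathcal H}^2-v_i(x)$ is nonnegative. It is at most the squared norm of the projection of $\phi(x)$ onto $\operatorname{span}\{\phi(x_j):j\le i\}$, whose mean over $x$ is at most $n\lambda_{m+1}$. Also, $\mu_i=\langle w_i,\phi\rangle$ with $\|w_i\|_{\mathcal H}^2\le q_i$. Therefore, uniformly over the observations and over $i\le n$,
$$\mathbb E_x|v_i(x)-\beta|=o(1),\qquad\mathbb E_x\mu_i(x)^2\le q_i\lambda_{m+1}.\tag{13}$$

*Step 2: upper bound on the free energy.* Take $Q$ and $g_*$ from Lemma 4 with $p=F$. The entropy inequality gives
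$$Q(\mathcal G^c)\le\frac{\mathrm{KL}(Q\|\Pi)+\log2}{(\Lambda+1)n}\to0 .$$
Let $K$ be the Gram matrix of $f$ given the hidden layers. Integrating out the last layer and using (6),
$$\mathcal F_n(s)\le o(n)+\tfrac12\mathbb E_Q\big[Y^\top(\gamma I+K)^{-1}Y+\log\det(2\pi(\gamma I+K))\big].$$
Take expectations over the data. The event $\mathcal G^c$ contributes $o(n)$, since $\operatorname{tr}K\le n$. On $\mathcal G$, the matrix $K-K_n^{\rm hi}$ is positive semidefinite of rank at most $m$. Weyl's inequality and concavity of the logarithm give
$$\mathbb E\log\det(\gamma I+K)\le m\log\Big(\gamma+\frac nm\Big)+(n-m)\log\Big(\gamma+\frac{ns^2\tau_m^2}{n-m}\Big)=n\log\Gamma+o(n).$$

For the quadratic form, split $Y$ into the values of $g_*\circ h_L$, the approximation errors, and the noise. In the norm defined by $(\gamma I+K)^{-1}$, the first part has squared norm at most $\|g_*\|_{\mathcal H}^2/s^2=o(n)$. The second has mean squared norm $o(n)$. By the Schur complement formula, exchangeability and (13), the noise has mean squared norm at most
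$$\sigma^2\,\mathbb E\operatorname{tr}(\gamma I+K_n^{\rm hi})^{-1}=n\sigma^2\,\mathbb E\frac1{\gamma+v_{n-1}(x_n)}=\frac{n\sigma^2}\Gamma+o(n).$$
Hence the left side of (3) has expectation at most $o(1)$.

*Step 3: lower bound and concentration.* With $f^{\rm hi}$ integrated out, the likelihood is
$$\mathcal L=\prod_{i=1}^n\mathsf n\big(y_i;\,f^{\rm lo}(x_i)+\mu_{i-1}(x_i),\,\gamma+v_{i-1}(x_i)\big)\le(2\pi\gamma)^{-n/2}e^{-q_n/2}.$$
Put $B=2\Lambda+2$. With probability tending to one, $\int W\,d\Pi_s\ge e^{-\Lambda n}$. Together with (10), this shows that $\mathcal G\cap\{q_n\le Bn\}$ has posterior mass tending to one.

For $t$ as in Lemma 5 and $v\ge0$, define
$$\vartheta(u,v)=\sqrt{2\pi\Gamma}\;\mathbb E_\xi\big[\mathsf n(\xi;u,\gamma+v)\,e^{(1-t)\xi^2/(2\Gamma)}\big].$$
Since $\Gamma\ge\sigma^2$, the product $\mathsf n(\xi;0,\sigma^2)e^{(1-t)\xi^2/(2\Gamma)}$ is bounded. The map $(u,v)\mapsto\mathsf n(\cdot\,;u,\gamma+v)$ is Lipschitz into $L^1$, so $\vartheta$ is uniformly Lipschitz. By (13), whenever $q_{i-1}\le Bn$,
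$$\mathbb E_x\vartheta(f^{\rm lo}+\mu_{i-1}-f_*,\,v_{i-1})=\mathbb E_x\vartheta(f^{\rm lo}-f_*,\,\beta)+o(1).$$
Lemma 5 bounds the expectation on the right. Conditioning successively on the observations, and using monotonicity of $q_i$, we find
$$\mathbb E\Big[(2\pi\Gamma)^{n/2}\mathcal L\,e^{(1-t)\sum_i\xi_i^2/(2\Gamma)}\mathbf 1\{q_n\le Bn\}\Big]\le\exp\Big(n\Big[-\frac{t\sigma^2}{2\Gamma}+\frac{t^2}4-\frac{t\Delta(f^{\rm lo},f_*)}{8\Gamma}+o(1)\Big]\Big).\tag{14}$$
This holds uniformly over hidden layers in $\mathcal G$ and over $f^{\rm lo}$.

Integrate (14) over the prior with $t=0$. By Markov's inequality, the left side of (3) is at least $-o_{\mathbb P}(1)$. It is also bounded below by a constant, so Step 2 implies (3).

Next, integrate (14) over $\{\Delta(f^{\rm lo},f_*)>\epsilon\}$ with a small $t>0$, and compare with (3). As in (11), this set has vanishing posterior mass for every $\epsilon>0$. Given the hidden layers, $f^{\rm lo}$ and the data, $f(x)$ has law $\mathcal N(f^{\rm lo}(x)+\mu_n(x),v_n(x))$. Applying (13) with $i=n$ proves (2). ∎

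**Proof of Theorem 4(b).** Suppose that (2) holds. By Theorem 1, it also holds with $P_{k-1}f$ in place of $f$. For each $n$, we may then fix the data and $x_\perp$ so that the remaining average over $z$ tends to zero. This gives random polynomials $p_n$ of degree less than $k$. Along a subsequence, $\beta$ converges to some $\beta_\infty$, and $p_n(z)$ converges in law to $\mathcal N(F(z),\beta_\infty)$ for almost every $z$.

Finitely many such points determine a polynomial of degree less than $k$. Hence $(p_n)$ is tight, and any limit $p$ has integrable coefficients and satisfies $\mathbb Ep(z)=F(z)$ almost everywhere. This is impossible, because $F$ has degree $k$. ∎
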